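# Minimum Edge Cuts of Any Constant Size in $O(D)$ Distributed Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pritchard and Thurimella showed that an $n$-vertex network of diameter $D$ can find its edge cuts of size one and two in $O(D)$ rounds with $O(\log n)$-bit messages. They asked whether this bound extends to higher connectivity. We prove that for every constant $k$, an unweighted undirected network can decide in $O(D)$ rounds whether its edge connectivity is at most $k$, and find one minimum cut if so. The algorithm is Monte Carlo, with one-sided error at most $1/n$, and its time is optimal up to a factor depending only on $k$. The earlier bounds were $O(D^2)$ for $k=3$, and $\tilde O(D^{O(k)})$ or $\tilde O(D+\sqrt n)$ in general. We also give a deterministic algorithm taking $O(D+\log^{c}n)$ rounds, where $c$ depends on $k$.

## 1 Introduction

Let $G=(V,E)$ be a connected, unweighted, undirected graph with $n\ge2$ vertices and diameter $D$. For $S\subseteq V$, the *induced edge cut* $\delta(S)$ consists of the edges between $S$ and its complement. The *edge connectivity* $\lambda$ is the minimum of $|\delta(S)|$ over $\varnothing\ne S\subsetneq V$. We ask how quickly a network can compute $\lambda$ when $\lambda\le k$. Throughout, $k$ is a constant, and $O(\cdot)$ and $\Omega(\cdot)$ hide factors depending on $k$. The notation $\tilde O(\cdot)$ also hides powers of $\log n$.

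A cut of size $k$ contains at most $k$ edges of a breadth-first search (BFS) tree. Searching for them along fundamental cycles gives $D^{\Theta(k)}$ possibilities. We replace this search by a random contraction of the graph onto a set of *terminals*. The contraction takes a constant number of sweeps over the tree. With constant probability it preserves a minimum cut for any given bipartition of the terminals, provided that cut has size at most $k$.

If one side of a global minimum cut contains exactly one terminal, the contraction therefore reveals a minimum cut. Such terminals can be obtained by guessing a BFS level, but trying every level is slightly too expensive. A second construction lets many guesses share their communication. One complete trial then sends $O(D)$ *bits* per edge, so $\Theta(\log n)$ trials fit in $O(D)$ rounds.

**The Distributed Model.** We work in $\mathcal{CONGEST}$ under the assumptions of [PT11]. The vertices are processors with distinct $O(\log n)$-bit IDs, and one of them, $r$, is the leader. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction. Local computation is free. A cut is output by having every vertex learn its side.

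### 1.1 Existing Results

**Cuts of size at most three.** Pritchard and Thurimella [PT11] used cycle space sampling to find all cut edges and cut pairs in $O(D)$ time. They proposed higher connectivity as future work, with the finding of all 3-edge-cuts in $O(D)$ time as their example. Daga [Dag17] gave deterministic algorithms taking $O(D)$ time for $\lambda\le2$ and $O(D^2)$ time for $\lambda=3$.

**Cuts of constant size.** Daga, Henzinger, Nanongkai and Saranurak [DHNS19] asked for a bound polynomial in $k$, $D$ and $\log n$. Parter [Par19] obtained $\tilde O(D^{O(k)})$ for constant $k$. Parter and Petruschka [PP22] noted that even $\tilde O(D)$ was known only for $k\le2$.

**Arbitrary cuts.** A minimum cut can be found in $\tilde O(D+\sqrt n)$ time [DEMN21], and in $\tilde O(D)$ time if the network excludes a fixed minor [GZ22].

### 1.2 Our Contributions

For every constant $k$, Theorem 5.5 decides whether $\lambda\le k$, and finds a minimum cut if so, in $O(D)$ time with probability at least $1-1/n$. It assumes no relation between $D$ and $n$. Theorem 6.1 does the same deterministically, at an additive polylogarithmic cost.

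| | Connectivity | Time | Type |
|---|---|---|---|
| [PT11] | $\lambda\le2$ | $O(D)$ | Las Vegas |
| [Dag17] | $\lambda\le3$ | $O(D^2)$ | deterministic |
| [Par19] | $\lambda\le k$ | $\tilde O(D^{O(k)})$ | deterministic |
| [DEMN21] | any | $\tilde O(D+\sqrt n)$ | Monte Carlo |
| Theorem 5.5 | $\lambda\le k$ | $O(D)$ | Monte Carlo |
| Theorem 6.1 | $\lambda\le k$ | $O(D+\log^{c(k)}n)$ | deterministic |

*Table 1: Time to find a minimum cut, for constant $k$.*

**Optimality.** Take a row of $(k+2)$-cliques and join consecutive cliques by $k+1$ disjoint edges. Deleting one joining edge at the far end lowers $\lambda$ from $k+1$ to $k$. The near end cannot notice this for $\Omega(D)$ rounds. So $\Omega(D)$ time is necessary for all vertices to learn the answer.

**Limitations.** We output one minimum cut, whereas [PT11, Dag17, Par19] find all of them. Our hidden constants grow rapidly with $k$.

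### 1.3 Other Related Work

The count of essential edges in Section 3 is a standard argument for mimicking networks [HKNR98, CDL+21] and parameterized cut algorithms [KT11, CCH+16]. We combine it with random contraction, as in [CCH+16], and with Lau's Steiner tree packing theorem [Lau07]. Our coin tosses follow random mating [MR85] and color coding [AYZ95].

Isolating one terminal on a side of the cut is familiar from [LP20], and shifting BFS layers is due to Baker [Bak94]. Lemma 5.3(b) uses a version of Parter's $D^{O(k)}$-size connectivity certificates [Par19]. Our verifier is a linear sketch in the manner of [PT11, AGM12].

### 1.4 Organization of the Paper

Section 2 sets up our accounting of communication and some facts on cuts. Section 3 proves a combinatorial lemma on assigning nodes to terminals, and Section 4 turns it into a distributed contraction. Section 5 gives the Monte Carlo algorithm, and Section 6 the deterministic one.

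## 2 Preliminaries on Passes and Cuts

In $O(D)$ time we build a BFS tree $T$ rooted at $r$, and tell every vertex $n$ and the height of $T$. From now on $D$ denotes twice this height, which is within a factor two of the diameter. The level of $v$ is $l(v)$ and its parent is $p(v)$. A vertex is its own ancestor and descendant. Put
$$b=\lceil D^{1/(6k+6)}\rceil\ge2,\qquad \sigma=b^3 .$$
Then $\log D=O(b)$ and $\sigma^{2k+2}=O(D)$.

### 2.1 Passes

A *field* is a string of $O(\log D)$ bits. There are three types of *pass*.

- *Upward:* each vertex hears from its children and then sends a field to its parent.
- *Downward:* each vertex hears from its parent and then sends a field to each child.
- *Sideways:* each vertex sends a field to each neighbour.

A procedure has *width* $w$ if it consists of $O(1)$ consecutive stages, each made of $O(w)$ passes of one type that do not depend on one another.

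**Proposition 2.1.** *Any $N$ procedures of width $w$ can be run together in $O(D+Nw\log D/\log n)$ time.*

*Proof.* Insert empty stages so that all procedures use the same sequence of types. In each stage, bundle the passes in groups of $\Theta(\log n/\log D)$. A bundle needs one message per edge and moves one level per round. Launching the bundles one round apart gives the bound. ∎

### 2.2 Tight Sets

Let $H$ be a multigraph with a set $U$ of *terminals* that meets every connected component. We speak of *nodes* of $H$ and *vertices* of $G$. Given a node set $S$, the *colour* of a node records whether it is in $S$.

Fix the intersection of $S$ with $U$. By submodularity, the sets minimizing $|\delta(S)|$ subject to this constraint are closed under intersection. The least of them is called *tight*. A set $S$ is *small* if $|\delta(S)|\le k$.

A *contraction* is a map $\rho$ from the nodes onto a set of *live* nodes containing $U$, which fixes every live node. The contracted graph has the same edges, with each end $x$ *moved* to $\rho(x)$. We say that $\rho$ *respects* $S$ if it preserves colours.

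**Proposition 2.2.** *Let $S$ be tight, and let $X$ be a nonempty set of non-terminals.*

*(a) $S\cap X$ is determined by the colours of the neighbours of $X$ outside $X$.*

*(b) Some edge of $\delta(X)$ is not in $\delta(S)$.*

*(c) If $\rho$ respects $S$, then $\rho(S)$ is tight in the contracted graph and has the same cut edges.*

*Proof.* (a) Given those colours, $S\cap X$ is the least subset of $X$ minimizing the number of cut edges incident with $X$.

(b) The set $\delta(X)$ is nonempty, as every component has a terminal. If $\delta(X)\subseteq\delta(S)$, then flipping all colours in $X$ would reduce the cut.

(c) Every competitor of $\rho(S)$ pulls back to a competitor of $S$ with the same cut edges. ∎

We also use the orthogonality of the cut and cycle spaces.

**Fact 2.3** ([PT11, Section 2]). *In a connected multigraph with a spanning tree, an edge set is an induced edge cut if and only if it meets every fundamental cycle in an even number of edges. Induced edge cuts are closed under symmetric difference.*

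## 3 Random Assignment to Terminals

The lemma of this section will be applied by single processors to graphs that they know completely. It relies on the following theorem.

**Theorem 3.1** (Lau [Lau07]). *If every two nodes of a set $Q$ in a multigraph are joined by $26j$ edge-disjoint paths, then there are $j$ edge-disjoint trees that each contain $Q$.*

**Lemma 3.2.** *Let $\Gamma$ be a multigraph with a terminal in every component. There is a distribution on partial maps $\pi$ from non-terminals to terminals with the following property. For every small tight set $S$ and every set $Y$ of at most $k$ non-terminals, with probability $\Omega(1)$,*

- *$\pi$ is defined on all of $Y$, and*
- *whenever $\pi(x)$ is defined, it is connected to $x$ in $\Gamma-\delta(S)$.*

*Proof.* Let $K=26(k+1)$ and $N=k2^K+1$. Call an edge *essential* if some small tight set cuts it. Put each essential edge in a set $R$ independently with probability $1/2$.

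Shrink each component of $\Gamma-R$ to a single *blob*, and identify all blobs containing terminals into one blob $z$. Let $Q$ consist of $z$ and the blobs joined to $z$ by $K$ edge-disjoint paths. By Menger's theorem, any two members of $Q$ are joined by $K$ such paths. Theorem 3.1 gives $k+1$ edge-disjoint trees containing $Q$, and we choose one uniformly. If the blob of $x$ is in $Q$, let $\pi(x)$ be a terminal reachable from $x$ by edges of $\Gamma-R$ and of the chosen tree.

Fix $S$ and $Y$. By Proposition 2.2(b), each $y\in Y$ has a path to a terminal in $\Gamma-\delta(S)$. Truncate this path after its $N$th essential edge, if it has that many. With probability at least $2^{-k-kN}$, the set $R$ contains $\delta(S)$ and misses all the truncated paths. Given $R$, the chosen tree misses $\delta(S)$ with probability at least $1/(k+1)$. When both events occur, the second conclusion holds.

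Suppose that the blob of some $y\in Y$ is then not in $Q$. Menger's theorem gives a terminal-free node set $X$ containing this blob, with $|\delta(X)|<K$. The truncated path of $y$ lies in $X$, so $X$ spans at least $N$ essential edges. But by Proposition 2.2(a), small tight sets have at most $2^K$ different intersections with $X$. Each of these cuts at most $k$ edges inside $X$. This contradicts $N>k2^K$. ∎

## 4 Distributed Contraction

### 4.1 Instances and Moves

The vertices moved to one node need not form a connected subgraph of $G$. We therefore record explicitly how they communicate.

**Definition 4.1.** An *instance* is a multigraph $H$ with terminals $U$, represented in $G$ as follows.

1. Each node is *hosted* by a vertex, and no vertex hosts two non-terminals.
2. Each non-terminal $x$ has a *parent edge* in $H$, leading to its *parent*. The parent is either hosted by the $T$-parent of the host of $x$, or is a terminal with the same host as $x$.
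3. Each node $x$ has a rooted ordered *relay tree*, whose points are simulated by vertices. The host of $x$ simulates the root, and every half-edge at $x$ is a point. The following operations, performed in all relay trees at once, have width $b$:
   - *upcast:* each point hears from its children and then sends a field to its parent;
   - *downcast:* the reverse;
   - *swap:* the two halves of each edge exchange a field.

Following parents leads to a terminal, so every component has one. For any $U\ni r$, the graph $G$ is an instance. Its parents are those of $T$, and each relay tree is a star simulated by one vertex.

A node can *select* the first $O(1)$ of its marked half-edges, in preorder, by upcasting capped counts and downcasting ranks. The points of its relay tree then know the routes to the selected half-edges.

We use two kinds of move.

- **(M1)** Given a set $W\supseteq U$ closed under taking parents, move every other node to its nearest ancestor in $W$.
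- **(M2)** Each node $x$ to be moved is given a vertical path of $T$ from its host to the host of some node $x'$. It moves either to $x'$ or to the far end of a selected half-edge of $x'$. The paths are partitioned into $O(b)$ classes of edge-disjoint paths, and no destination is itself moved.

When (M2) uses a selected half-edge, $x'$ may be moved simultaneously or earlier. We then use the old relay tree in which the selection was made.

**Lemma 4.2.** *Condition 3 of Definition 4.1 survives $O(1)$ moves. Moreover, the new relay tree of $\rho(x)$ contains the old relay tree of $x$.*

*Proof.* For (M1), join the roots of the old trees along parent edges. A new upcast is an old upcast followed by an upward pass.

For (M2), attach to the root of $x$ a copy of its path in $T$. If $x$ moves to $x'$, this copy ends at the root of $x'$. Otherwise it continues along a copy of the route to the selected half-edge, crosses that edge, and hangs from the opposite half-edge. Nodes using the same selected half-edge share the copy of its route. A new upcast consists of an old upcast for the moved nodes, $O(b)$ passes, $O(1)$ old downcasts, a swap, and an old upcast for the unmoved nodes.

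Downcasts reverse these steps, and swaps are unchanged. A move multiplies the hidden constants by $O(1)$. ∎

### 4.2 Eliminating Legs

A *leg* is a sequence $x_1,\dots,x_m$ of non-terminals in which $x_{j+1}$ is the parent of $x_j$, together with a selected half-edge of $x_1$. The far end $x_0$ of this half-edge is the *foot*. Note that $m\le D<b^{6k+7}$.

**Lemma 4.3.** *Suppose an instance has disjoint legs, and no foot lies on a leg. A procedure of width $b^2$, making $O(1)$ moves, moves all leg nodes to nodes outside the legs and moves no other node. It respects any fixed small tight set $S$ with probability $\Omega(1)$.*

*Proof.* An upward pass numbers the nodes of each leg. We then run phases $i=1,\dots,6k+7$. At the start of phase $i$, the live nodes of a leg are the $x_j$ with $b^{i-1}\mid j$. For each multiple $a\ge0$ of $b^i$, the live $x_j$ with $a<j<a+b^i$ form a *block* with *anchor* $x_a$. A block has fewer than $b$ nodes. It is ordered by $j$, and the anchor counts as the predecessor of its first node.

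A phase runs Algorithm 1 $k$ times, and then moves every remaining block to its anchor. No leg node is live after the last phase.

> **Algorithm 1.** *Eliminate a random set of blocks.*
>
> 1. Each remaining block becomes *active* with probability $1/2$ and draws a uniform tag from $\{1,\dots,(4k+2)b\}$. A node of an active block shows the tag and its own position at its half-edges. Other nodes show $0$. A half-edge at an active block $P$ is *outer* if the opposite half does not show $P$'s tag, and *free* if it shows $0$.
> 2. Each $x\in P$ selects its first $2k+1$ outer half-edges, or all of them if there are fewer. It is *heavy* if it selects $2k+1$, and *light* otherwise. For every other position in $P$, a light node counts, up to $k+1$, its non-outer half-edges facing that position.
> 3. The last node of $P$ gathers these data, including which selected half-edges are free, and builds a multigraph $\Gamma$. Its non-terminals are the nodes of $P$. Each selected half-edge leads to a new pendant terminal. Two nodes that are not both heavy are joined by the counted number of edges. The last node draws $\pi$ from Lemma 3.2. If the counts disagree, or a component has no terminal, it takes $\pi$ empty.
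> 4. A node $x\in P$ is *routed* if $\pi(x)$ is defined and stands for a free half-edge. It then moves to the far end of that half-edge. Any other node goes where its predecessor goes; the anchor stays in place.

Steps 2 and 3 use $O(b)$ parallel upcasts and gather $O(b^2)$ fields per block. Different blocks, with their routes to their anchors, use disjoint parts of the legs. So all moves have type (M2), and the width is $b^2$.

Assume that all moves so far have respected $S$, so that $S$ is still tight. Fix a block $P$. Let $\Gamma^\circ$ be the graph it would build if "outer" meant "having its far end outside $P$." Colour each terminal of $\Gamma^\circ$ like the corresponding far end. Together with $S\cap P$, this defines a set $S^\circ$.

**Claim 4.4.** *Every component of $\Gamma^\circ$ has a terminal, and $S^\circ$ is small and tight.*

*Proof.* A component without terminals would consist of light nodes and contain all their neighbours in $H$. It would be a terminal-free component of $H$, which is impossible. The edges of $\Gamma^\circ$ correspond to distinct edges of $H$, so $S^\circ$ is small.

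Consider a recolouring of $P$ that does not increase the cut in $\Gamma^\circ$. Both colourings cut at most $k$ edges of $\Gamma^\circ$. In both, therefore, a heavy node has the majority colour of its $2k+1$ terminals, and nodes joined by $k+1$ edges have equal colours. Hence no edge of $H$ that is missing from $\Gamma^\circ$ changes its status. The cut size thus changes by the same amount in $H$ and in $\Gamma^\circ$. Since $S$ is tight, this amount is zero and no node has left $S$. ∎

Call a block *mixed* if its nodes and its anchor do not all have one colour. The legs with their feet were edge-disjoint paths of $H$, so at most $k$ blocks are mixed.

Suppose $P$ is mixed. Let $Y$ be the set of its at most $k$ nodes that differ in colour from their predecessors. For the analysis, draw $\pi$ for $\Gamma^\circ$ before the coins and tags. Consider three events.

- The map $\pi$ satisfies Lemma 3.2 for $S^\circ$ and $Y$.
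- The block $P$ is active. Every other block is inactive if it is mixed, or contains an end of an edge of $\delta(S)$, or contains a far end named by $\pi(Y)$. This prescribes $O(1)$ coins.
- The tag of $P$ differs from the tags of the at most $(2k+1)b$ blocks containing far ends of the half-edges selected in $\Gamma^\circ$. This has probability at least $1/2$.

All three occur with probability $\Omega(1)$. The third gives $\Gamma=\Gamma^\circ$. By the first two, every routed node of $P$ moves to its own colour, and every node of $Y$ is routed. By induction along $P$, all its nodes move to their own colours. Any other active block has the same colour as its anchor and all its neighbours, so its moves also respect $S$.

If no block is mixed, it suffices that the at most $2k$ blocks touching $\delta(S)$ are inactive. Thus, with probability $\Omega(1)$, the $k$ runs of Algorithm 1 respect $S$ and leave no mixed block. The move to the anchors then respects $S$ too. There are $O(1)$ phases, so the lemma follows. ∎

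### 4.3 Contracting onto the Terminals

Let $W\supseteq U$ be closed under taking parents. Its *clusters* are the components formed by the live nodes outside $W$ and the parent edges between them.

> **Algorithm 2.** *Contract an instance onto $U$.*
>
> Repeat the following $k$ times.
>
> 1. The leader draws $m$ uniformly from $\{0,\dots,k\}$. Set $W_0=U$.
> 2. For $i=1,\dots,m$, each cluster of $W_{i-1}$ tosses a fair coin. A *portal* is a node in a heads cluster with an edge to a node in no heads cluster; it selects one such half-edge. Let $Z_i$ consist of the portals and their ancestors within their clusters. Set $W_i=W_{i-1}\cup Z_i$.
> 3. Apply (M1) with $W_m$.
> 4. If $m\ge1$, each node of $Z_m$ that has a child in $Z_m$ picks one. This splits $Z_m$ into legs starting at portals. Eliminate them by Lemma 4.3.
>
> Finally, apply (M1) with $U$.

**Theorem 4.5.** *Algorithm 2 has width $b^2$ and makes $O(1)$ moves. It moves every node to a terminal in its own connected component. It respects any fixed small tight set $S$ with probability $\Omega(1)$.*

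*Proof.* The selected half-edge of a portal in $Z_m$ leads to $W_{m-1}$ or to a tails cluster. Step 3 moves every tails cluster into $W_{m-1}$. So all feet lie in $W_{m-1}$, and Lemma 4.3 applies. After step 4 the live nodes are exactly $W_{m-1}$, and they again form an instance. Clusters are subtrees of $T$, so step 2 needs only $O(1)$ passes and relay operations. The first two assertions follow.

Call a live non-terminal *wrong* if its parent edge is in $\delta(S)$. There are at most $k$ wrong nodes. Suppose that a cluster $C$ of $W_{i-1}$ contains one. Let $X$ be the set of nodes of $C$ whose colour differs from that of the parent of $C$'s top node. Then $X\ne\varnothing$, and every node of $X$ has a wrong ancestor in $C$.

By Proposition 2.2(b), some edge of $\delta(X)$ is not cut by $S$. Its other end has the colour of $X$, so it lies outside $C$. With probability at least $1/4$, the cluster $C$ is heads and this other end is in no heads cluster. In that case $Z_i$ contains a wrong node.

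Imagine step 2 continued to $i=k$. With probability at least $4^{-k}$, the set $W_k$ contains all wrong nodes. Given this, with probability $1/(k+1)$, the number $m$ is the first index for which $W_m$ contains them all. Step 3 then respects $S$, and step 4 does so with probability $\Omega(1)$. If there was any wrong node, $Z_m$ contained one, and it has been eliminated. No surviving node has changed its parent.

After $k$ such iterations there is no wrong node, and the final move respects $S$. ∎

## 5 Finding a Minimum Cut

Until Theorem 5.5, the analysis of success assumes $\lambda=k$. The bounds on communication do not need this assumption.

### 5.1 Windows and Bands

A *trial* begins with the leader drawing uniformly a scale $\beta=(4\sigma)^j$, where $1\le j\le2k+1$, and a shift $a\in\{0,\beta/2,\beta,3\beta/2\}$. For $v\ne r$, write
$$l(v)+a=w\sigma\beta+t\beta+o,\qquad 0\le t<\sigma,\quad 0\le o<\beta .$$
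We say that $v$ has *window* $w$, *band* $t$ and *offset* $o$. Since $\sigma\beta=O(D)$, there are $O(D/(\sigma\beta))$ windows. They are processed in parallel, each on its own copy of $G$, and we describe one.

The *pieces* of the window are the components of $T$ restricted to its vertices. Choose each piece with probability $1/2$. Let $U$ consist of $r$ and the chosen pieces. Algorithm 2 gives a contraction $\rho$ of $G$ onto $U$; call the resulting graph $H$.

For $u\in U$, let $u_t$ be the lowest ancestor of $u$ in band $t$ of this window, or $\bot$ if there is none. In particular $r_t=\bot$. Let $H_t$ be obtained from $H$ by replacing each $u$ with $u_t$. Every induced edge cut of $H_t$ is one of $G$.

**Lemma 5.1.** *There is a vertex $s$, depending only on $G$ and $T$, for whose window the following holds with probability $\Omega(1)$. The vertex $s$ is in $U$ and in a band $t\ge1$, and some set $S_t\ni s$ of band-$t$ nodes of $H$ satisfies:*

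*(i) $|\delta_{H_t}(S_t)|=k$;*

*(ii) $u_i=s_i$ for all $u\in S_t$ and $i<t$;*

*(iii) at most $k$ nodes of $S_t$ have level $l(s)$.*

*Proof.* Let $S$ be inclusion-minimal among the sets with $r\notin S$ and $|\delta(S)|=k$. Let $s$ be a vertex of least level in $S$. Call $x$ *marked* if $\{x,p(x)\}\in\delta(S)$. Every vertex of $S$ has a marked ancestor in $S$.

For each marked $x$, call two levels *important*: that of $x$, and that of the lowest common ancestor of $x$ and $s$. There are at most $2k$ important levels. The intervals $(\beta/4,\sigma\beta]$ for the $2k+1$ scales are disjoint. So for some scale, no important level has its distance from $l(s)$ in this interval.

For that scale, two of the four shifts give $s$ an offset in $[\beta/4,3\beta/4)$. They give it different bands, so one gives it a band $t\ge1$. Assume this scale and shift are drawn. Then every important level in the window of $s$ lies in band $t$.

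Every piece meeting $S$ contains a marked vertex, since no vertex of $S$ has level less than $l(s)$. So at most $k$ pieces meet $S$. With probability at least $2^{-k}$, the piece $C$ containing $s$ is the only one of them to be chosen.

The set $S$ is tight for $U$. Indeed, every competitor contains $s$ and omits $r$, so it has at least $k$ cut edges, and $S$ is minimal. By Theorem 4.5, $\rho$ respects $S$ with probability $\Omega(1)$.

Let $S_t$ be the part of $S\cap C$ in band $t$. All marked vertices of $C$ lie in band $t$. Hence a node $u\in U$ is in $S$ if and only if $u_t\in S_t$, which gives (i). Each $u\in S_t$ has a marked ancestor in $C$. The lowest common ancestor of that vertex and $s$ lies in $C$, and thus in band $t$, which gives (ii). All vertices of $S$ at level $l(s)$ are marked, which gives (iii). ∎

### 5.2 The Band Graph

Working on each $H_t$ separately would multiply the communication by $\sigma$. We instead build one instance $H^*$ that serves all bands.

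Each $x\in U\setminus\{r\}$ receives a *tag*, consisting of $l(x)$ and an independent uniform number from $\{1,\dots,q\}$, where $q=2(k+1)(D+1)^{k+1}$. The symbol $\bot$ has a special tag of its own. A tag fits in a field. For an edge $e=\{u,v\}$ of $H$, we use the following terms.

- The *index* $\iota(e)$ is the least $t$ for which $u_t$ and $v_t$ have different tags, or $\infty$ if there is none.
- The half-edge of $e$ at $u$ *reaches* $u_t$ for every $t\ge\iota(e)$ with $u_t\ne\bot$. It reaches $u_t$ *late* if $t>\iota(e)$.
- A node is *pinned* if more than $k$ half-edges reach it late.
- The edge $e$ is *kept* if $t=\iota(e)$ satisfies $1\le t<\sigma$, and neither $u_t$ nor $v_t$ is pinned or equal to $\bot$.

The graph $H^*$ contains the nodes of $H$ in bands $1,\dots,\sigma-1$. A kept edge of index $t$ joins $u_t$ to $v_t$. Each node $x$ counts, up to $k+1$, the half-edges that reach it other than as ends of kept edges at $x$. It receives that many new pendant neighbours, called *stubs*, which have the same host as $x$. No edge of $H^*$ joins different bands.

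**Lemma 5.2.** *The graph $H^*$ can be built with width $b\sigma$. With any terminal set containing all stubs, it is an instance.*

*Proof.* The nodes of $H$ have relay trees by Lemma 4.2. For one band $t$, an upcast in $H$ followed by an upward pass aggregates data from the half-edges at each $u$ to $u_t$. The reverse steps distribute data. A constant number of these operations and swaps, done for all $\sigma$ bands in parallel, distribute the tags and determine the indices, pinned nodes, kept edges and stubs.

Let $x$ be in band $t\ge1$. Then $p(x)\in U$, and the tree edge $\{x,p(x)\}$ has index exactly $t$, because tags include levels. If this edge is kept, it is the parent edge of $x$. Otherwise $x$ has a stub, which serves as its parent.

To form the relay tree of $x$, join along $T$ the relay trees of all $u$ with $u_t=x$. Delete the non-root points that do not lead to a half-edge of a kept edge of index $t$. Attach the half-edges for the stubs at the root. Finding the points to delete takes one aggregation per band.

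Fix $u$, and consider the kept edges having an end in $H$ at a descendant of $u$. We claim they have at most $k+1$ distinct indices less than the band of $u$. Suppose there were $k+2$, and let $t$ be the largest. The $k+1$ smaller indices would supply $k+1$ half-edges reaching $u_t$ late. Then $u_t$ would be pinned, although it is an end of a kept edge.

So the relay tree of $u$ in $H$, and the tree edge above $u$, serve at most $k+2$ bands. Their fields, labelled by band, can be concatenated into one field. An upcast in $H^*$ is then an upcast in $H$ and an upward pass. Downcasts are symmetric. Each edge of $H$ is kept at most once, so swaps are inherited. ∎

Equal tags may hide edges and so create false cuts in $H^*$. The next lemma shows that, with probability at least $1/2$, no false cut contains $s$.

**Lemma 5.3.** *Assume the conclusion of Lemma 5.1.*

*(a) $|\delta_{H^*}(S_t)|\le k$.*

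*(b) With probability at least $1/2$ over the tags, every set $X\ni s$ of band-$t$ nodes with $|\delta_{H^*}(X)|\le k$ has $|\delta_{H_t}(X)|\le k$.*

*Proof.* (a) By (ii), an edge of $H_t$ with both ends in $S_t$ has index at least $t$. So only the $k$ edges of $\delta_{H_t}(S_t)$ can reach $S_t$ late, and no node of $S_t$ is pinned. An edge with both ends in $S_t$ is therefore either kept inside $S_t$ or does not reach it. Each edge of $\delta_{H_t}(S_t)$ contributes at most one edge to $\delta_{H^*}(S_t)$.

(b) Call $e$ *visible* if $\iota(e)\le t$. A visible edge of $\delta_{H_t}(X)$ either is kept and leaves $X$, or is counted towards a stub. Thus
$$|\delta_{H^*}(X)|\ \ge\ \min\{k+1,\ \text{number of visible edges in }\delta_{H_t}(X)\}.\tag{$\star$}$$

The tree edges above the band-$t$ nodes form a spanning tree $T_t$ of $H_t$, rooted at $\bot$. They are all visible, and the fundamental cycles of $T_t$ have length at most $D+1$.

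Generate a family $\mathcal F$ of edge sets, independently of the tags, as follows. Start with the singletons $\{e\}$ for $e$ on the path of $T_t$ from $s$ to $\bot$. Whenever $F\in\mathcal F$ has $|F|\le k$ and is not an induced edge cut, use Fact 2.3 to fix a fundamental cycle $C_F$ meeting it oddly. Add $F\cup\{e\}$ to $\mathcal F$ for every $e\in C_F\setminus F$.

The union of $\mathcal F$ has at most $\sum_{i=1}^{k+1}(D+1)^i\le q/2$ edges. None is a loop of $H_t$, so each is invisible with probability at most $1/q$. With probability at least $1/2$ they are all visible; assume so.

Let $s\in X$ and $|\delta_{H_t}(X)|>k$. The path from $s$ to $\bot$ leaves $X$, so some member of $\mathcal F$ lies in $\delta_{H_t}(X)$. Let $F$ be a largest one. If $|F|=k+1$, we have $k+1$ visible edges.

Otherwise $F$ is an induced edge cut. For if it were not, $C_F$ would contain a further edge of $\delta_{H_t}(X)$, by parity. Hence $|F|\ge\lambda=k$. Also $\delta_{H_t}(X)\setminus F$ is a nonempty induced edge cut, so it contains an edge of $T_t$. Again there are $k+1$ visible edges, and $(\star)$ finishes the proof. ∎

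### 5.3 A Single Trial

> **Algorithm 3.** *Produce candidate cuts.*
>
> Draw the scale and shift. For all windows in parallel:
>
> 1. Choose $U$, compute $\rho$ and $H$, and build $H^*$.
> 2. For all offsets $o$ in parallel, let $U_o$ contain every stub, and each other node of $H^*$ of offset $o$ independently with probability $1/2$. Use Algorithm 2 to compute a contraction $\rho_o$ of $H^*$ onto $U_o$.
> 3. The *candidate* of a non-stub $x\in U_o$ in band $t$ is the set of vertices $v$ with $\rho(v)_t\in\rho_o^{-1}(x)$.

A vertex has one window and one offset, so it has at most one candidate. This candidate contains the vertex and omits $r$.

**Theorem 5.4.** *Algorithm 3 has width $D/b$. If $\lambda=k$, the vertex $s$ of Lemma 5.1 has a candidate with at most $k$ cut edges with probability at least some constant $\gamma=\gamma(k)>0$.*

*Proof.* A window needs width $b^2+b\sigma+\beta b^2=O(\beta b^2)$. Multiplying by the $O(D/(\sigma\beta))$ windows gives $O(Db^2/\sigma)=O(D/b)$.

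Assume the events of Lemmas 5.1 and 5.3, and let $o$ be the offset of $s$. By (iii), $S_t\cap U_o=\{s\}$ with probability at least $2^{-k}$. Let $X$ be the tight set of $H^*$ with $X\cap U_o=\{s\}$. It is small by Lemma 5.3(a). By minimality it lies in the component of $s$, and so in band $t$.

By Theorem 4.5, $\rho_o$ respects $X$ with probability $\Omega(1)$, and then $\rho_o^{-1}(s)=X$. The cut edges of the candidate of $s$ are $\delta_{H_t}(X)$. By Lemma 5.3(b) there are at most $k$ of them. ∎

### 5.4 Verification and Amplification

Suppose each vertex holds a field. Every owner of a candidate can learn the exclusive-or of the fields held by its members. We upcast in $H$, aggregate from $u$ to $u_t$ for each band, and upcast in the contraction of $H^*$ for each offset. Lemma 4.2 ensures that each relay tree includes the roots of the nodes moved to it. Reversing these steps lets one owner notify the members of its candidate. Both operations fit within the width of a trial.

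**Theorem 5.5.** *For every constant $k$, there is an $O(D)$-time distributed algorithm for connected unweighted graphs with the following guarantees. If $\lambda>k$, it always reports this. If $\lambda\le k$, it outputs $\lambda$ and a minimum cut with probability at least $1-1/n$.*

*Proof.* We first give a procedure that outputs only cuts of size at most $k$, and finds one with probability at least $1-1/n$ when $\lambda=k$.

Choose a constant $B$ with $(k+1)^2/B+(k+1)2^{-B}\le\gamma/4$. After a trial, each edge $e$ independently draws a vector $\phi(e)$ with $B$ entries in $\mathbb Z_2^B$. One uniformly chosen entry gets a uniform value, and the others are zero. Vertex $v$ holds $\bigoplus_{e\in\delta(v)}\phi(e)$. Summing over a candidate $X$ gives its owner $\bigoplus_{e\in\delta(X)}\phi(e)$. The owner receives a *vote* if this sum has at most $k$ nonzero entries.

A candidate with $|\delta(X)|\le k$ always yields a vote. If $|\delta(X)|>k$, fix $k+1$ of its cut edges. They choose distinct entries except with probability at most $(k+1)^2/B$. Given all the choices of entries, the sum in each chosen entry is uniform. So such a candidate yields a *false* vote with probability at most $\gamma/4$.

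Run $N=\lceil c_0\log n\rceil$ independent trials, for a large enough constant $c_0$. By Chernoff's bound and a union bound, with probability at least $1-1/n$, the vertex $s$ receives at least $\gamma N/2$ votes, and every vertex receives fewer than $\gamma N/2$ false votes. A vertex with the most votes then owns a candidate with at most $k$ cut edges.

Elect such a vertex over $T$ in $O(D)$ time. In every trial where it has a candidate, it notifies the members. A sideways pass and an upward pass then count the cut edges of that candidate exactly, up to $k+1$. The leader announces a trial with count at most $k$, if there is one.

By Proposition 2.1, the time is
$$O\!\left(D+N\cdot\frac Db\cdot\frac{\log D}{\log n}\right)=O(D).$$

Finally, run this procedure with each of the parameters $1,\dots,k$ in turn, stopping at the first success. If none succeeds, report $\lambda>k$. No parameter below $\lambda$ can succeed. If $\lambda\le k$, the parameter $\lambda$ succeeds with probability at least $1-1/n$. ∎

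## 6 Deterministic Implementation

A trial has width only $D/b$. When $D$ is large, this slack pays for enumerating the random choices.

**Theorem 6.1.** *For every constant $k$, there are a constant $c$ and a deterministic distributed algorithm for connected unweighted graphs that decides whether $\lambda\le k$, and finds a minimum cut if so, in $O(D+\log^c n)$ time.*

*Proof.* Allow fields of $O(\log n)$ bits, so that $N$ procedures of width $w$ take $O(D+Nw)$ time. Use IDs as tags, with a block using the ID of its last node. Tags now never collide.

For a given window and offset, a trial has $O(1)$ remaining random steps. We replace each by $O(\log n)$ options.

- A draw by the leader already has $O(1)$ outcomes.
- A round of coin tosses by blocks, clusters, pieces or nodes can be indexed by distinct vertex IDs. The analysis prescribes only $O(1)$ of these coins. By a union bound, some family of $O(\log n)$ functions from IDs to $\{0,1\}$ realizes every such prescription. This is a universal set [NSS95], and all vertices compute the same one.
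- In Lemma 3.2, success depends only on the pair $(\delta(S),Y)$, and there are $n^{O(1)}$ such pairs. By a union bound, some list of $O(\log n)$ maps contains a successful map for every pair. The last node of the block finds such a list by exhaustive search, and the option is a position in the list.

Run a trial for every sequence of options, using the same sequence in all windows, offsets and blocks. There are $O(\log^{c'}n)$ sequences, for some $c'=c'(k)$. If $\lambda=k$, one of them realizes all the events in the proof of Theorem 5.4. To find it, choose the options in the order of that analysis. In particular, in Algorithm 1 choose $\pi$ before the coins.

No voting is needed. Every non-loop edge of $H_t$ is visible, so by $(\star)$ a set $\rho_o^{-1}(x)$ with at most $k$ cut edges in $H^*$ gives a candidate with at most $k$ cut edges in $G$. Each terminal counts these edges of $H^*$ by a downcast of its ID, a swap and an upcast. We elect one successful pair of a trial and a non-stub terminal, and notify its candidate. As before, we try the parameters $1,\dots,k$ in turn.

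The time is $O(D+(D/b)\log^{c'}n)$. If $b\ge\log^{c'}n$, this is $O(D)$. Otherwise $D\le b^{6k+6}$ is polylogarithmic in $n$, and so is the time. ∎

## 7 Future Work

For $\lambda\le2$, the algorithms of [PT11] tell every edge whether it lies in a minimum cut. We do not know how to do this in $O(D)$ time for larger constant $\lambda$. We also leave open whether the additive term in Theorem 6.1 can be removed, and whether the constant in Theorem 5.5 can be made polynomial in $k$. Finally, cut vertices can be found in $\tilde O(D)$ time [PP22], but our method does not give $O(D)$ for them, because deleting one vertex can break $T$ into many parts.
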